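# A Short Proof of the Maximum Principle for Partial Information Games of Mean-Field SDEs with Convex Control Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the maximum principle of Xiao and Zhang for open-loop Nash equilibrium points of non-zero sum games of mean-field stochastic differential equations with partial information. The hypotheses are theirs: convex control domains, square-integrable controls, state coefficients with bounded Lipschitz derivatives, and cost coefficients with Lipschitz derivatives of linear growth. First, one application of Itô's product rule and a pointwise inequality bound the cost of a deviation by an expression in which the perturbed state does not occur. The maximum principle follows, with no variational equation and no stability estimate for the state. Next, under convexity assumptions, the same identity gives the verification theorem. Finally, an example shows that the truncation term in the bound cannot be dropped.

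## 1 Introduction

In this paper, we revisit two-player differential games driven by a stochastic differential equation (SDE) whose coefficients involve both the state and its expected value. Each player has a convex control domain and knows only a sub-filtration of the full information. The main theorem of Xiao and Zhang [15] is a maximum principle for the Nash equilibrium points of such games. Our purpose is to prove it more simply, under their assumptions (A1) and (A2) recalled below.

The usual method goes back to Bensoussan [3]. One proves that the perturbed state converges, identifies its derivative with the solution of a variational equation, differentiates the cost, and eliminates the derivative of the state by duality. Andersson and Djehiche [2] and Li [9] applied this method to mean-field SDEs. Carmona and Delarue [5] and Acciaio, Backhoff-Veraguas and Carmona [1] treated general dependence on the law. The proof in [15] has the same four steps.

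The closest earlier proof is due to Tang and Meng [14]; see also Meng, Shi and Tang [10]. They avoided the variational equation by writing the difference of two costs in terms of the Hamiltonian, as Rozonoer [13] did in deterministic control. To extract the first variation from this identity, they used an estimate for the perturbed state, which rests on the Burkholder–Davis–Gundy and Gronwall inequalities. Kerimkulov, Šiška and Szpruch [7] combined such an identity with a state estimate to get a bound with quadratic error, assuming bounded cost gradients and a diffusion affine in the state. Ji and Xu [6] relaxed the affine assumption.

Our proof dispenses with the state estimate and with the passage to the limit along perturbed trajectories. We add to the usual duality product the squared state increment, with an exponential weight in time. This test function comes from the deterministic improvement algorithm of Konnov and Krotov [8]; see also [12, Section II]. Their choice of weight needs a bound on the curvature of the Hamiltonian, which is not available here because the adjoint processes are only square-integrable. We therefore truncate the curvature at a level $N$ and take the weight proportional to $N$. The perturbed state then cancels, and the only limit left under an integral sign is the tail of one fixed integrable function. We have not found this argument in the literature.

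Section 2 sets up the game. Section 3 proves the maximum principle and the verification theorem. Section 4 gives an example explaining the truncation.

## 2 Formulation of Problem

We use Euclidean norms and inner products for vectors and matrices. The transpose is denoted by $*$, and derivatives of scalar functions are row vectors. Fix $T>0$ and a complete probability space carrying a standard Brownian motion $w=(w_1,w_2)$ in $\mathbb R^{d_1+d_2}$, with completed natural filtration $(\mathscr F_t)$. All processes, including versions of conditional expectations indexed by $t$, are taken jointly measurable in $(t,\omega)$.

Player $i$ $(i=1,2)$ has a sub-filtration $\mathscr G^i_t\subseteq\mathscr F_t$ and a nonempty convex set $U_i\subseteq\mathbb R^{r_i}$. The admissible set $\mathscr U_i$ consists of the $U_i$-valued, $\mathscr G^i_t$-adapted processes $v_i$ with $\mathbb E\int_0^T|v_i|^2dt<\infty$. With $\sigma=(\sigma_1,\sigma_2)$, the state equation is

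$$
dx=f(t,x,\mathbb Ex,v_1,v_2)\,dt+\sigma(t,x,\mathbb Ex,v_1,v_2)\,dw,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}
$$

and the costs are

$$
J_i(v_1,v_2)=\mathbb E\Big[\int_0^T l_i(t,x,\mathbb Ex,v_1,v_2)\,dt+\varphi_i\big(x(T),\mathbb Ex(T)\big)\Big]. \tag{2}
$$

The running and terminal costs in (2) are understood to be integrable. The coefficients may be random, and they satisfy the following assumptions of [15], with constants uniform in $(t,\omega)$.

- **(A1)** The maps $f,\sigma$ are $\mathscr F_t$-adapted. In $(x,\tilde x,v_1,v_2)$ they have at most linear growth and are $C^1$, with bounded Lipschitz derivatives.
- **(A2)** The map $l_i$ is $\mathscr F_t$-adapted and $\varphi_i$ is $\mathscr F_T$-measurable. They are $C^1$ in $(x,\tilde x,v_1,v_2)$ and $(x,\tilde x)$ respectively, with Lipschitz derivatives of at most linear growth.

A pair $(u_1,u_2)\in\mathscr U_1\times\mathscr U_2$ is a *Nash equilibrium point* if

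$$
J_1(u_1,u_2)\le J_1(v_1,u_2),\qquad J_2(u_1,u_2)\le J_2(u_1,v_2)
$$

for all $(v_1,v_2)\in\mathscr U_1\times\mathscr U_2$.

We use two standard facts. First, forward and backward mean-field SDEs with Lipschitz coefficients and square-integrable data have unique square-integrable adapted solutions [4]. This is needed only to define the processes in the theorems. The second is Itô's product rule in expectation. If $dX=\alpha\,dt+\beta\,dw$ and $dX'=\alpha'dt+\beta'dw$ have adapted coefficients in $L^2(dt\,d\mathbb P)$, with $X(0)=0$ and $X'(0)$ deterministic, then

$$
\mathbb E\langle X(T),X'(T)\rangle=\mathbb E\int_0^T\big[\langle\alpha,X'\rangle+\langle X,\alpha'\rangle+\langle\beta,\beta'\rangle\big]dt. \tag{3}
$$

## 3 Nash Equilibrium Point

### 3.1 Necessary Conditions

For $q\in\mathbb R^n$ and $k\in\mathbb R^{n\times(d_1+d_2)}$, the Hamiltonian of Player $i$ is

$$
H_i(t,x,\tilde x,v_1,v_2,q,k)=\langle q,f\rangle+\langle k,\sigma\rangle+l_i .
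$$

Fix an admissible pair $(u_1,u_2)$ with state $x$. Its adjoint processes $q_i$ and $k_i=(k_{i1},k_{i2})$ solve

$$
\begin{cases}
-dq_i=\big[H_{ix}^*(t)+\mathbb EH_{i\tilde x}^*(t)\big]dt-k_i\,dw,\\[2pt]
q_i(T)=\varphi_{ix}^*+\mathbb E\varphi_{i\tilde x}^*.
\end{cases} \tag{4}
$$

Here the derivatives of $H_i$ are evaluated at $(t,x,\mathbb Ex,u_1,u_2,q_i,k_i)$, and those of $\varphi_i$ at $(x(T),\mathbb Ex(T))$.

By symmetry it is enough to treat Player 1. We freeze $u_2$, drop the index 1, and write $J(v)=J_1(v,u_2)$. The coefficients are then functions of $t$ and of a point $z$ in the convex set $\mathbb R^{2n}\times U$, and so is

$$
h(t,z)=\langle q(t),f(t,z)\rangle+\langle k(t),\sigma(t,z)\rangle+l(t,z).
$$

For $v\in\mathscr U$ with state $x^v$, put

$$
z=(x,\mathbb Ex,u),\qquad y=x^v-x,\qquad \xi=(y,\mathbb Ey,v-u).
$$

For $g=f,\sigma,l,h$, define the increment and the Taylor remainder by

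$$
\Delta g=g(t,z+\xi)-g(t,z),\qquad R_g=\Delta g-g_z(t,z)\xi .
$$

Define $\Delta\varphi$ and $R_\varphi$ in the same way, at the point $(x(T),\mathbb Ex(T))$ with increment $(y(T),\mathbb Ey(T))$. Derivatives of $h$ are evaluated at $(t,z(t))$, so that $h_v=H_{1v_1}(t)$. Finally, set $Q=2\langle y,\Delta f\rangle+|\Delta\sigma|^2$.

**Lemma 3.1.** *Assume (A1) and (A2). For every $v\in\mathscr U$ and every deterministic $\lambda\in C^1[0,T]$,*

$$
J(v)-J(u)=\mathbb E\int_0^T\big[h_v(v-u)+R_h+\lambda Q+\dot\lambda|y|^2\big]dt+\mathbb E\big[R_\varphi-\lambda(T)|y(T)|^2\big]. \tag{5}
$$

*Proof.* We have $dy=\Delta f\,dt+\Delta\sigma\,dw$ and $y(0)=0$. Apply (3) to $y$ and $q+\lambda y$. Using (4) and the symmetry $\mathbb E\langle\mathbb E\zeta,y\rangle=\mathbb E\langle\zeta,\mathbb Ey\rangle$, we get

$$
\begin{aligned}
&\mathbb E\big[\Delta\varphi-R_\varphi+\lambda(T)|y(T)|^2\big]\\
&\quad=\mathbb E\int_0^T\big[\langle q,\Delta f\rangle+\langle k,\Delta\sigma\rangle-h_xy-h_{\tilde x}\mathbb Ey+\lambda Q+\dot\lambda|y|^2\big]dt .
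\end{aligned}
$$

By the definitions of $h$ and $R_h$, the first four terms of the integrand add up to $h_v(v-u)+R_h-\Delta l$. Rearranging gives (5). ∎

**Theorem 3.1 (Maximum Principle).** *Assume (A1) and (A2), with $U_1,U_2$ convex. Let $(u_1,u_2)$ be a Nash equilibrium point, with state $x$ and adjoint processes $(q_i,k_i)$. Then for $i=1,2$, $dt\,d\mathbb P$-a.e.,*

$$
\mathbb E\big[H_{iv_i}(t)\,\big|\,\mathscr G^i_t\big]\big(c-u_i(t)\big)\ge0\qquad\text{for all }c\in U_i. \tag{6}
$$

*Proof.* **Step (i): the perturbed state cancels.** Since the derivatives of $f,\sigma,l,\varphi$ are Lipschitz, their Taylor remainders are at most quadratic. Since the derivatives of $f,\sigma$ are bounded, their increments and remainders are also at most linear. Hence there is a constant $C\ge1$, independent of $v$, such that

$$
Q\le C|\xi|^2,\qquad \mathbb ER_\varphi\le C\,\mathbb E|y(T)|^2,\qquad R_h\le C|\xi|^2+\rho\min\{|\xi|,|\xi|^2\},
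$$

where $\rho=C(|q|+|k|)\in L^2(dt\,d\mathbb P)$.

Let $N\ge C$. Where $\rho\le N$, use $\rho|\xi|^2\le N|\xi|^2$. Elsewhere, use $\rho|\xi|\le N|\xi|^2+\rho^2/N$. This gives

$$
R_h\le2N|\xi|^2+N^{-1}\rho^2\mathbf 1_{\{\rho>N\}}. \tag{7}
$$

Take $K=C+2$ and $\lambda(t)=Ne^{2K(T-t)}\ge N$. The terminal term in (5) is then nonpositive. Moreover, since $|\mathbb Ey|^2\le\mathbb E|y|^2$,

$$
\mathbb E\big[2N|\xi|^2+\lambda Q+\dot\lambda|y|^2\big]\le K\lambda\,\mathbb E\big[|\xi|^2-2|y|^2\big]\le K\lambda\,\mathbb E|v-u|^2 .
$$

With $M=Ke^{2KT}$, (5) and (7) therefore give, for all $v\in\mathscr U$ and $N\ge C$,

$$
J(v)-J(u)\le\mathbb E\int_0^T\Big[h_v(v-u)+MN|v-u|^2+N^{-1}\rho^2\mathbf 1_{\{\rho>N\}}\Big]dt. \tag{8}
$$

**Step (ii): use of the equilibrium property.** Fix $v\in\mathscr U$ and $\theta\in(0,1]$. Apply (8) to $u+\frac\theta N(v-u)$, which is admissible by convexity. The left side is nonnegative, so multiplying by $N/\theta$ gives

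$$
0\le\mathbb E\int_0^T\Big[h_v(v-u)+M\theta|v-u|^2+\theta^{-1}\rho^2\mathbf 1_{\{\rho>N\}}\Big]dt .
$$

Let $N\to\infty$, using that $\rho^2$ is integrable, and then let $\theta\to0$. We obtain

$$
\mathbb E\int_0^Th_v(v-u)\,dt\ge0\qquad\text{for all }v\in\mathscr U. \tag{9}
$$

It remains to localize in the usual way. Put $G(t)=\mathbb E[h_v(t)\,|\,\mathscr G_t]$. For $c\in U$, let $A=\{(t,\omega):G(c-u)<0\}$. The control equal to $c$ on $A$ and to $u$ elsewhere is admissible. For this control, (9) reads $\mathbb E\int_0^T\mathbf 1_A\,G(c-u)\,dt\ge0$, so $A$ is a null set. Taking $c$ in a countable dense subset of $U$ and using continuity in $c$ proves (6). ∎

**Remark 3.1.** Some earlier proofs, such as that of [14], assume only that the derivatives are continuous. Our argument also survives if the word "Lipschitz" is deleted from (A1) and (A2).

Regard $R_h$ as a function of a free increment $\xi$ with $z+\xi\in\mathbb R^{2n}\times U$. The growth conditions give $|R_h|\le\rho|\xi|+C|\xi|^2$, now with $\rho=C(1+|z|+|u_2|+|q|+|k|)$. For $N\ge4C$ put

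$$
\eta_N=N\sup_\xi\big(R_h-2N|\xi|^2\big).
$$

This is measurable, since $z+\xi$ may be restricted to a countable dense set. Only $|\xi|\le\rho/N$ can contribute a positive value. Thus $0\le\eta_N\le\rho^2$, and $\eta_N\to0$ pointwise because $R_h=o(|\xi|)$. In the same way, $\eta'_N=N\sup_{\zeta\in\mathbb R^{2n}}\big(R_\varphi(\zeta)-\frac N2|\zeta|^2\big)$ is dominated by an integrable variable and tends to zero.

Step (i) now gives (8) with its last term replaced by $N^{-1}\big(\mathbb E\int_0^T\eta_N\,dt+\mathbb E\eta'_N\big)$. This is $o(1/N)$ by dominated convergence, which is all that Step (ii) uses.

### 3.2 Sufficient Conditions

The classical convexity argument of Mangasarian [11], also used in [15], is the case $\lambda=0$ of Lemma 3.1.

**Theorem 3.2 (Verification Theorem).** *Assume (A1) and (A2), with $U_1,U_2$ convex. Let $(u_1,u_2)$ be admissible, with state $x$ and adjoint processes $(q_i,k_i)$. Let $h_i(t,\cdot)$ denote $H_i$ as a function of $(x,\tilde x,v_i)$, with the other control and the adjoint variables frozen along this pair. Suppose that for $i=1,2$ the functions $h_i(t,\cdot)$ and $\varphi_i$ are convex and that, for a.e. $t$, almost surely,*

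$$
\mathbb E\big[h_i(t,x(t),\mathbb Ex(t),u_i(t))\,\big|\,\mathscr G^i_t\big]=\operatorname*{ess\,inf}_{c\in U_i}\mathbb E\big[h_i(t,x(t),\mathbb Ex(t),c)\,\big|\,\mathscr G^i_t\big]. \tag{10}
$$

*Then $(u_1,u_2)$ is a Nash equilibrium point.*

*Proof.* Again consider Player 1, and let $v\in\mathscr U$. Convexity gives $R_h\ge0$ and $R_\varphi\ge0$. So (5) with $\lambda=0$ yields

$$
J(v)-J(u)\ge\mathbb E\int_0^Th_v(v-u)\,dt,
$$

and it suffices to deduce (9) from (10).

Fix $t$ at which (10) holds and all the processes involved have finite second moments. Put $\psi(c)=h(t,x(t),\mathbb Ex(t),c)$. Then $|\psi'(c)|\le\Gamma+C|c|$ for some square-integrable $\Gamma$.

Let $\zeta$ be square-integrable, $U$-valued and $\mathscr G_t$-measurable. If $\zeta$ takes countably many values, integrating (10) over its level sets gives $\mathbb E[\psi(\zeta)-\psi(u(t))]\ge0$. A general $\zeta$ is a uniform limit of such variables, so the bound on $\psi'$ extends this inequality to it.

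Now take $\zeta=u(t)+\varepsilon(v(t)-u(t))$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Dominated convergence gives $\mathbb E[h_v(t)(v(t)-u(t))]\ge0$. Integrating in $t$ proves (9). ∎

## 4 Nonlinear Example

In a linear-quadratic game $R_f=R_\sigma=0$, so no truncation is needed. Under (A1) and (A2) alone, however, the last term of (8) cannot be deleted.

**Example 4.1.** Let $n=d_1=d_2=T=1$ and $U_1=U_2=\mathbb R$, and let both players know only the filtration of $w_1$. Consider

$$
dx=(v_2+1-\cos v_1)\,dw_2,\quad x(0)=0,\qquad J_1=\tfrac12\mathbb E\,x(1)^2,\quad J_2=0 .
$$

Fix $\gamma\in(1,2)$, and put $u_1=0$ and $u_2(t)=t^{-1/(1+\gamma)}$. Then (A1) and (A2) hold, $(u_1,u_2)$ is a Nash equilibrium point, and $H_{1v_1}(t)=0$. Nevertheless, for some $c_\gamma>0$,

$$
J_1(\varepsilon u_2,u_2)-J_1(0,u_2)\ge c_\gamma\varepsilon^\gamma,\qquad0<\varepsilon\le1. \tag{11}
$$

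Without its last term, (8) would bound this difference by a constant times $\varepsilon^2$.

*Proof.* The assumptions are immediate, and $u_2$ is square-integrable because $\gamma>1$. By Itô's isometry,

$$
J_1(v_1,u_2)-J_1(0,u_2)\ge\mathbb E\int_0^1u_2(1-\cos v_1)\,dt\ge0,
$$

so the pair is an equilibrium. Also $H_{1v_1}(t)=k_{12}(t)\sin u_1(t)=0$. The set of $t$ with $\pi/2\le\varepsilon u_2(t)\le\pi$ is an interval of length $c_\gamma\varepsilon^{1+\gamma}$, where $c_\gamma=(2^{1+\gamma}-1)\pi^{-1-\gamma}$. On this interval $u_2(1-\cos(\varepsilon u_2))\ge1/\varepsilon$, which gives (11). ∎

## 5 Concluding Remarks

We have reproved the maximum principle and the verification theorem of [15] under their original hypotheses. The proof of the maximum principle simplifies earlier ones in three ways:

- Compared with [15], it needs no variational equation, no convergence lemmas for the state, and no differentiation of the cost.
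- Compared with the direct method of [10, 14], it needs no stability estimate and no limit along perturbed trajectories. The exponential weight does the work of Gronwall's inequality in one line, and the pointwise bound (7) handles the Taylor remainder.
- Its only stochastic calculus is one use of the product rule (3). Unlike the quadratic bound of [7], it requires nothing of the adjoint processes beyond square integrability.
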